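# Optimal Long-Range Pose Graphs via Michell Trusses and Stress-Corrected Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the relative orientation of two cameras at distance $L$ can be estimated from $N$ relative pose measurements of unit range, when the graph between the cameras may be chosen. The measurements follow the Bingham–Gaussian model of Birdal, Şimşekli, Eken and Ilic, at any fixed noise level. Rotation averaging has minimax mean squared error of order $\min\{1,L^2/N\}$. We show that the joint model has error of order $(\log L)^2/N$ as soon as $N\ge L(\log L)^{O(1)}$. For the cosine of the angle between two nearly perpendicular optical axes, the error is $(16+o(1))\sigma^2(\log L)^2/N$, where $\sigma^2$ is the translation noise variance. This limit does not depend on the Bingham concentration. Our graphs are hierarchical trusses, and our estimators are exactly unbiased.

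## 1 Introduction

A camera can only be matched with cameras near it. Large reconstructions must therefore pass orientation along many short links, and they drift. A common way to initialize pose graph optimization is to average the rotations first and then solve for the translations [5]. The Bayesian model of Birdal et al. [1] instead treats the two jointly. Its Gaussian translation factors depend on the unknown quaternions, so they affect the posterior uncertainty of the orientations.

In this paper, we ask how much this coupling can be worth. *Given $N$ measurements of unit range, how small can the uncertainty in the relative orientation of two cameras at distance $L$ be made?*

For rotations alone, Cramér–Rao bounds are governed by the graph Laplacian [3]. Abbe et al. [2] prove that distant orientations can be recovered on $\mathbb Z^3$ at low noise, and that this is impossible for $SO(2)$ on $\mathbb Z^2$. For full poses, Fisher information and design criteria have been related to the structure of the graph [6, 7], and Zhao et al. [8] give recovery guarantees under an operator-norm bound on the noise. In models of two-dimensional crystals, geometric rigidity is known to produce orientational order [9]. To our knowledge, the optimal long-range error has not been determined, nor has recovery at fixed noise been obtained from a nearly linear number of short measurements.

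Our approach draws on structural mechanics. The linearized problem is an optimal design problem in the sense of Elfving [10], and such problems are known to be equivalent to truss design [11]. The optimal truss for a torque consists of Michell's logarithmic spirals [12], and the logarithm also appears in John's work on rotation and strain [13]. The difficulty is that linearization fails along long chains of measurements. We overcome it with a hierarchy inspired by the fractal space frames of Farr and Mao [14]. The estimator combines unbiased path products [2], stress energies [15], and the use of independent samples to estimate quadratic functionals [16]. Our contributions are:

- the minimax rate for the relative rotation, and the exact constant for a single angle;
- an unbiased estimator that attains them with a budget within a polylogarithmic factor of mere connectivity;
- matching bounds for rotation averaging, and nearly matching bounds for layouts of limited height.

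## 2 Preliminaries and Technical Background

**Notation and definitions:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $[\omega]$ for the matrix of $y\mapsto\omega\times y$. The variance of a random vector or matrix is its mean squared distance from its mean. The constants $c,C>0$ may depend on the fixed parameters $\sigma,\Lambda,\varepsilon$ introduced below, unless they are called absolute. Limits are taken as $L\to\infty$, and
$$\ell=\log L,\qquad \rho=\ell^{1/4}.$$

**The Bingham–Gaussian measurements:** Camera $i$ has pose $(R_i,t_i)\in SE(3)$ and centre $p_i=-R_i^\top t_i$. The relative pose of $(i,j)$ is the map $y\mapsto R_{ij}y+\mu_{ij}$, where
$$R_{ij}=R_jR_i^\top,\qquad \mu_{ij}=R_j(p_i-p_j).$$
The frame $\mathbf V(q)$ of [1] has columns $q,\mathbf iq,\mathbf jq,-\mathbf kq$. A measurement in that model is therefore an independent pair
$$\tilde R_{ij}=ZR_{ij},\qquad \tilde t_{ij}\sim\mathcal N(\mu_{ij},\sigma^2I),$$
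where $Z$ is the rotation given by a Bingham quaternion with mode $1$ and concentration $\Lambda$. Distinct measurements are independent. We assume that $\mathbb EZ$ is invertible, so that $(\mathbb EZ)^{-1}\tilde R_{ij}$ is unbiased. This holds, for example, for $\Lambda=\mathrm{diag}(0,-\lambda,-\lambda,-\lambda)$ with any $\lambda>0$, where $\mathbb EZ$ is a positive multiple of $I$.

**Information bounds:** The Bingham density is smooth and positive. Along a smooth path of poses with parameter $t$, one measurement thus has Fisher information at most
$$\sigma^{-2}|\dot\mu_{ij}|^2+C\|\dot R_{ij}\|^2.\tag{1}$$
We use the van Trees inequality [4] in the following form. Let $t$ have density $t_0^{-1}\cos^2(\pi t/2t_0)$ on $[-t_0,t_0]$, and let the total Fisher information be at most $\mathcal I$. For smooth $g$, every estimator satisfies
$$\mathbb E(\hat g-g(t))^2\ge\frac{(\mathbb Eg'(t))^2}{\mathcal I+\pi^2/t_0^2}.\tag{2}$$

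**Trusses:** Give each camera $v$ a nominal *site* $x_v\in\mathbb R^3$. For a pair $\alpha=(i,j)$ put $\Delta_\alpha p=p_j-p_i$ and $|\alpha|=|\Delta_\alpha x|$. Define the quadratic forms
$$\Gamma_{\alpha\beta}(p)=\frac{\langle\Delta_\alpha p,\Delta_\beta p\rangle}{|\alpha||\beta|},\qquad S_\alpha=\tfrac12\Gamma_{\alpha\alpha}.$$
Differentials are always taken at $p=x$. Thus $dS_\alpha(u)$ is the strain of $\alpha$ under a displacement $u$.

A *truss* is a finite set of sites, called joints, with a connected graph of pairs, called bars. Bars may have any length. Let $\Phi$ be one of the above forms on the joints. The truss *carries $\Phi$ with volume $V$* if there are coefficients on the bars with
$$d\Phi=\sum_\alpha c_\alpha\,dS_\alpha,\qquad\sum_\alpha|c_\alpha|\le V.\tag{3}$$
By the Hahn–Banach theorem, this holds if $|d\Phi(u)|\le V$ whenever all bar strains lie in $[-1,1]$.

## 3 The Proposed Model

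A *design* consists of cameras with distinct sites and a directed multigraph with at most $N$ edges, each of nominal length at most $1$. Each edge supplies one measurement. Two of the cameras, $a$ and $b$, have sites $0$ and $Le_1$.

Fix $\varepsilon\in(0,1/2)$ and let $\delta=L^{-\varepsilon}$. The parameter set $\Theta$ consists of all poses whose centres satisfy
$$|\Delta_\alpha(p-x)|\le\delta|\alpha|\quad\text{for every pair }\alpha.\tag{4}$$
The orientations are arbitrary, and the displacement between $a$ and $b$ may differ from its nominal value by $L^{1-\varepsilon}$. We study two quantities, with infima taken over designs and estimators.

1. The error in the relative rotation:
$$\mathcal R(L,N)=\inf\sup_{\Theta}\mathbb E\|\hat R-R_{ab}\|^2.$$
We allow matrix-valued estimators. Projecting onto $SO(3)$ costs at most a factor $4$.

2. The error in one angle. Fix orthonormal vectors $n_a,n_b$. Let $\Theta^\perp\subset\Theta$ be the set where the optical axes $R_a^\top e_3$ and $R_b^\top e_3$ lie within $\delta$ of $n_a$ and $n_b$. The cosine of their angle is $\theta=e_3^\top R_{ab}e_3$, and
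$$\mathcal R^{\angle}(L,N)=\inf\sup_{\Theta^\perp}\mathbb E(\hat\theta-\theta)^2.$$

Our lower bounds allow estimators to exploit (4). The estimators we construct are unbiased for *all* poses, and (4) is used only to bound their variance.

## 4 Hierarchical Trusses for Pose Graph Design

**Connection between estimation and truss design:** Suppose that each $S_\alpha$ could be estimated with variance $s$ from $\sigma^2/s$ measurements, whatever the length of $\alpha$. Dividing the budget in proportion to $|c_\alpha|$ would then estimate the linear part of $\Phi$ with variance $\sigma^2V^2/N$. Michell's spirals give $V\approx4\log L$ for an angle.

The Fisher information suggests measuring each bar by a straight chain. This fails when $N\ll L^2$. Bending a chain of length $L$ through an angle $t$ shortens it by a relative amount of order $t^2$, but changes the law of the data by a Kullback–Leibler divergence of only $O(Nt^2/L^2)$. The bending must itself be measured.

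**Construction of the estimator:** Given (3), the form
$$\Omega=\Phi-\sum_\alpha c_\alpha S_\alpha$$
has zero differential at $x$. We also write $\Omega$ for its symmetric bilinear form. Let $\hat y,\hat y'$ be independent unbiased estimates of the joint centres, expressed in the frame of one camera. Given unbiased estimates $\hat S_\alpha$, the *stress-corrected estimator*
$$\hat\Phi=\sum_\alpha c_\alpha\hat S_\alpha+\Omega(\hat y,\hat y')\tag{5}$$
is exactly unbiased. The errors of $\hat y$ and $\hat y'$ enter only multiplied by $\delta$ or by each other, so these estimates can be crude and cheap.

We use (5) in two alternating ways. On a straight chain, it turns accurate short lengths and crude short poses into an accurate long length. On a tower of tetrahedra, it turns accurate long lengths and crude long poses into an accurate long pose.

**Measurement cost:** A *length estimate of variance $s$* for $\alpha$ is a polynomial in unit-range measurements that is unbiased for $S_\alpha(p)$ at all poses and has variance at most $s$ under (4). A *pose estimate* for $\alpha=(i,j)$ is defined in the same way, with target $(R_{ij},\mu_{ij}/|\alpha|)$. Let $N_{\rm len}(r,s)$ and $N_{\rm pose}(r,s)$ be the least numbers of measurements needed when $|\alpha|=r$. Auxiliary cameras are allowed.

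Condition (4) passes to subsets of cameras, so designs can be superimposed. Each estimate that we call for uses fresh measurements. Distinct estimates are thus independent, and their costs add.

**Proposition 1.** *There is an absolute constant $C_0$ such that, with $B=\ell^{C_0/\varepsilon}$, for large $L$ and all $s>0$,*
$$\begin{aligned}
N_{\rm len}(r,s)&\le(\sigma^2+o(1))/s+Br&&(\sqrt\rho\le r\le2L),\\
N_{\rm pose}(r,s)&\le B/s+Br&&(1/2\le r\le2L),\\
N_{\rm pose}(L,s)&\le C_0\sigma^2\ell^2/s+BL.
\end{aligned}$$
*The term $o(1)$ is uniform in $r$ and $s$. The last bound is achieved with all sites within distance $6L$ of $x_a$.*

**Theoretical analysis:** We now state the main result. The full proofs are in the appendix.

**Theorem 1.** *There is an absolute constant $C_*$ such that, for fixed $\sigma,\Lambda,\varepsilon$, as $L\to\infty$ and uniformly in $N\ge L(\log L)^{C_*/\varepsilon}$,*
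$$\mathcal R^\angle(L,N)=(16+o(1))\frac{\sigma^2\log^2L}{N}$$
*and*
$$(16-o(1))\frac{\sigma^2\log^2L}{N}\le\mathcal R(L,N)\le C_*\frac{\sigma^2\log^2L}{N}.$$
*The upper bounds are attained by polynomial estimators that are unbiased at all poses.*

*Sketch of the proof.* Each round of the construction extends the range from $r$ to $r^{1+\kappa}$, for a fixed $\kappa>0$. It multiplies the leading cost of a length estimate by $1+O(1/\ell)$ and the overhead per unit length by a constant. There are $O(\log\log L)$ rounds, which gives Proposition 1. We then apply (5) to a spiral truss. For the lower bound, we twist space around $a$ and $b$ with strain at most one. This produces a relative rotation of about $4\log L$ on every design. ∎

Fewer than $L$ edges cannot connect $a$ to $b$, so the condition on $N$ is optimal up to its logarithmic factor.

## 5 Comparisons

**Rotation averaging and flat layouts:** Let $\mathcal R^{\rm rot}$ be the version of $\mathcal R$ in which the estimator sees only the rotation measurements. Let $\mathcal R^h$ be the version in which all sites must lie in the slab $|x_3|\le h$.

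**Theorem 2.** *Under the conditions of Theorem 1, for $1\le h\le L$,*
$$c\min\Big\{1,\frac{L^2}N\Big\}\le\mathcal R^{\rm rot}(L,N)\le C\min\Big\{1,\frac{L^2}N\Big\},$$
$$c\min\Big\{\delta^2,\frac{L^2}{h^2N}\Big\}\le\mathcal R^h(L,N)\le C\,\frac{L^2\log^2(2h)}{h^2N}.$$

With $N=L(\log L)^{C_*/\varepsilon}$, the joint error is $L^{-1+o(1)}$, while rotation averaging has error of constant order on every design.

**Posterior uncertainty:** The same separation holds for posterior samples.

**Corollary 1.** *Under the conditions of Theorem 1, draw the poses from the prior of [1] with uniform rotations, conditioned on $\Theta$. On the design giving the upper bound for $\mathcal R$, a posterior sample satisfies*
$$\mathbb E\|R'_{ab}-R_{ab}\|^2\le2C_*\sigma^2\log^2L/N.$$
*If the translation factors are removed from the likelihood, this expectation is at least $c\min\{1,L^2/N\}$ on every design.*

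**Recurrent graphs:** The accuracy does not rely on knowing the overall shape of the layout. Join designs of lengths $2^j$, $j\ge j_0$, end to end, each with the smallest budget $N_j$ allowed by Theorem 1. Consecutive pieces share one camera and may be turned arbitrarily about it. Since the data depend only on relative poses, the variance bounds $\eta_j$ of the pieces are unchanged, and they are summable.

By (11) below, the product estimator recovers the orientation of every shared camera relative to the first with error at most $3(\prod_j(1+\eta_j)-1)$. This is arbitrarily small for large $j_0$. Yet the graph has only $r(\log r)^{O(1)}$ edges within $r$ steps of its first camera. It is also recurrent, since the $j$-th piece has resistance at least $4^j/N_j$.

## 6 Conclusion

The coupling between translations and rotations reduces the optimal orientation error from order $L^2/N$ to order $\log^2L/N$, and a nearly linear budget suffices.

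The results are asymptotic, and we report no experiments. Our designs repeat measurements and have unbounded degree. We have not determined the exact constant for $\mathcal R$, whether the logarithmic overhead in $N$ is necessary, or the rate for a fixed tolerance $\delta$. We also make no claim about the posterior without the conditioning on $\Theta$, or about the mixing of TG-MCMC [1] on these graphs.

# Appendix

## A Proof of Theorem 1

We first state four intermediate results, which are proved in Appendix D. We identify cameras with their sites.

**Lemma 1 (Composition).** *Take a Euclidean minimum spanning tree on $T$ sites, directed towards a root $o$, with a pose estimate of variance $\eta\le1/T$ on each edge. Composing the estimated affine maps along the tree gives unbiased estimates $(\hat R_{vo},\hat\mu_{vo})$. Put $\xi_v=\hat\mu_{vo}-\mu_{vo}$. Under (4), for every site $v$ and pair $\alpha$,*
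$$\mathbb E\|\hat R_{vo}-R_{vo}\|^2\le6T\eta,\qquad\mathbb E|\Delta_\alpha\xi|^2\le11T^3\eta|\alpha|^2.$$

Apply this to a segment cut into $n$ equal parts, with $1/\eta=Cn^3/s+2n$. If $N_{\rm pose}(r/n,s)\le P/s+Br/n$ for all $s$, we obtain
$$N_{\rm pose}(r,s)\le Cn^4P/s+2n^2P+Br.\tag{6}$$
Averaging direct measurements gives $N_{\rm pose}(r,s)\le C/s+1$ for $r\in[1/2,1]$. Taking $n=\lceil r\rceil$ in (6) then gives
$$N_{\rm pose}(r,s)\le Cr^4/s+Cr^2\qquad(r\ge1/2).\tag{7}$$

**Lemma 2 (Cost of a truss).** *Let a truss with $T$ joints and total bar length $W$ carry $\Phi$ with volume $V$. Suppose that, for all $s>0$,*

- *$N_{\rm len}(|\alpha|,s)\le A/s+B|\alpha|$ for each bar $\alpha$;*
- *$N_{\rm pose}(|\alpha|,s)\le P/s+B|\alpha|$ for each pair $\alpha$ of joints, where $P\ge1$.*

*Let $L$ be large, $m\ge\max\{T,1+V,\ell\}$ and $m^{14}P\delta^2\le1$. For every $s>0$, there is an unbiased estimator of the form (5) with variance at most $s$ under (4) and cost at most*
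$$\frac{(1+2/\ell)AV^2+2/\ell}{s}+3BW+m^{16}P^2.$$

**Lemma 3 (Towers).** *Let $|a-b|=r\ge8\rho$, and put $\alpha_i=(a,a+\rho e_i)$ and $\beta_i=(b,b+\rho e_i)$ for $i=1,2,3$, and $\alpha_4=(b,a)$. There is a truss that carries every $\Gamma_{\beta_j\alpha_i}$, with $T,V\le C\log r$ and $W\le Cr$ for an absolute $C$. The distances between its joints lie in $[\rho,2r]$.*

**Lemma 4 (Spirals).** *Let $|a-b|=L$, $a'=a+\rho n_a$, $b'=b+\rho n_b$ and $\gamma>0$. For large $L$, there is a truss that carries $\Gamma=\Gamma_{(a,a')(b,b')}$, with $V^2\le(16+\gamma)\ell^2$, $T\le C_\gamma\ell$ and $W\le C_\gamma L$. The distances between its joints lie in $[\sqrt\rho,2L]$.*

### A.1 Upper bounds

Take $C_*=2C_0+1$, so that $BL\le N/\ell$. The bound on $\mathcal R$ follows from Proposition 1 with $s=2C_0\sigma^2\ell^2/N$.

For the angle, fix $\gamma>0$ and put $s=(16+2\gamma)\sigma^2\ell^2/N$. Apply Lemma 2 to the truss of Lemma 4, with $m=\ell^2$ and the costs in Proposition 1. This gives an estimate $\hat\Gamma$ of variance at most $s$, at cost
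$$\Big(\frac{16+\gamma}{16+2\gamma}+o(1)\Big)N.$$

Put $f_a=\mu_{a'a}/\rho$ and $f_b=\mu_{b'b}/\rho$. Then $\Gamma=f_b^\top R_{ab}f_a$, and on $\Theta^\perp$ both vectors lie within $2\delta$ of $e_3$. Take estimates $\hat f_a,\hat f_b$ of variance $s/\sqrt\ell$ and an estimate $X$ of $R_{ab}$ of variance $\ell s$. By (7) and Proposition 1, these cost $O(\ell^{3/2}/s+BL)=o(N)$. The estimator
$$\hat\theta=\hat\Gamma+e_3^\top Xe_3-\hat f_b^\top X\hat f_a$$
is unbiased. The error of its last two terms is
$$\langle X-R_{ab},\,e_3e_3^\top-\hat f_b\hat f_a^\top\rangle+\big(f_b^\top R_{ab}f_a-\hat f_b^\top R_{ab}\hat f_a\big).$$
This has second moment at most $C\ell s(\delta^2+s)+Cs/\sqrt\ell=o(s)$. Hence $\hat\theta$ has variance at most $(1+o(1))s$, and $\gamma$ was arbitrary.

### A.2 Lower bounds

Fix any design and let $w=n_a\times n_b$. Choose a smooth nonincreasing function $\psi$ with $|\psi'|\le2$ and $|\psi''|\le C$ that vanishes on $[\log(L/2),\infty)$ and equals a constant $H=(2-o(1))\ell$ on $(-\infty,\log\rho]$. Define
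$$U(y)=\psi(\log|y|)\,w\times y,\qquad u(x)=U(x-a)-U(x-b).$$
At each point, at most one of the two terms is nonzero. With $\bar y=y/|y|$,
$$\nabla U=\psi\,[w]+\psi'\,(w\times\bar y)\bar y^\top.$$
Since $w\times\bar y$ is orthogonal to $\bar y$, the symmetric part of $\nabla u$ has operator norm at most $|\psi'|/2\le1$. Moreover, $\|\nabla u\|\le C\ell$ and $\|\nabla^2u\|\le C/\rho$.

Let $[\omega]$ be the skew part of $\nabla u$, and write $u_v,\omega_v$ for the values at $x_v$. On every edge, Taylor's formula gives
$$|u_i-u_j-\omega_j\times(x_i-x_j)|\le1+C/\rho,\qquad|\omega_i-\omega_j|\le C/\rho.$$

For $|t|\le t_0=\delta/\ell^2$, set
$$p_v(t)=x_v+tu_v,\qquad R_v(t)=R_v(0)e^{-t[\omega_v]},$$
with optical axes $n_a,n_b$ at $t=0$. These poses lie in $\Theta^\perp$ for large $L$. On every edge,
$$|\dot\mu_{ij}|=|u_i-u_j-\omega_j\times(x_i-x_j)-t\,\omega_j\times(u_i-u_j)|\le1+C/\rho+C\delta,$$
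and $\|\dot R_{ij}\|=\sqrt2|\omega_i-\omega_j|\le C/\rho$. By (1), $\mathcal I\le(1+o(1))N/\sigma^2$.

Since $\omega_a=-\omega_b=Hw$, we have $\theta(t)=\sin(2Ht)$, and so $\theta'(t)=(4-o(1))\ell$ uniformly. Also $t_0^{-2}=\ell^4L^{2\varepsilon}=o(N)$. Inequality (2) now gives $\mathcal R^\angle\ge(16-o(1))\sigma^2\ell^2/N$. Finally, $\mathcal R\ge\mathcal R^\angle$, because $\theta$ is an entry of $R_{ab}$. ∎

## B Proof of Proposition 1

Put
$$\kappa=\varepsilon/100,\qquad r_0=\ell^{1/\kappa},\qquad r_{k+1}=r_k^{1+\kappa},\qquad P=r_0^5.$$
We construct designs inductively so that, for all $s>0$,
$$\begin{aligned}
N_{\rm pose}(r,s)&\le P/s+B_kr&&(1/2\le r\le r_k),\\
N_{\rm len}(r,s)&\le A_k/s+B_kr&&(\sqrt\rho\le r\le r_k).
\end{aligned}\tag{8}$$
Here $B_k=C_1^kr_0^{20}$ with $C_1$ absolute, $A_0=\sigma^2+o(1)$, and $A_{k+1}=(1+2/\ell)A_k+2/\ell$.

We stop at the first $k$ with $r_k\ge2L$, which satisfies $k\le1+(2/\kappa)\log\ell$. Thus $A_k=\sigma^2+o(1)$ and $P\le B_k\le\ell^{C_0/\varepsilon}$ throughout, for a suitable absolute $C_0$.

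**Base case.** The pose bound follows from (7). For a pair of length $r\in[1/2,1]$, let $\bar t$ be the mean of $n$ translation measurements. Then $(|\bar t|^2-3\sigma^2/n)/(2r^2)$ is unbiased for $S_\alpha$, with variance at most
$$\frac An+\frac{24\sigma^4}{n^2},\qquad A=\frac{(1+\delta)^2\sigma^2}{r^2}.$$
For $n>24\sigma^2$ this is at most $A/(n-24\sigma^2)$. Hence $N_{\rm len}(r,s)\le A/s+C$.

A segment cut into $n$ equal bars carries its own form $S_\alpha$ with volume $1$, all coefficients being $1/n$. For $\sqrt\rho\le r\le r_0$, take $n=\lceil r\rceil$, so that the bars have length $1-o(1)$. Apply Lemma 2 with $m=2r_0$. By (7), its hypotheses hold with $Cr_0^4$ and $Cr_0$ in place of $P$ and $B$. In fact its proof uses pose estimates only on the minimum spanning tree, which here is the chain itself, so both can be taken to be constants. The cost is then at most $A_0/s+Cr_0^{16}$, which proves (8) for $k=0$.

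**Longer lengths.** Assume (8) and $r_k<2L$. Put $m=C_2r_k^\kappa\ge C_2\ell$, with $C_2$ a large absolute constant. For large $L$, uniformly in $k$,
$$m^{19}P\delta^2\le1,\qquad m^{26}P^2\le B_kr_k.\tag{9}$$
For $r_k<r\le2r_{k+1}$, cut the segment into $n=\lceil r/r_k\rceil\le m-1$ equal parts. Their length lies in $[r_k/2,r_k]$. Apply (6), and apply Lemma 2 to this chain, which is again its own minimum spanning tree. We obtain
$$N_{\rm pose}(r,s)\le m^5P/s+2B_kr,\qquad N_{\rm len}(r,s)\le A_{k+1}/s+4B_kr.\tag{10}$$
These bounds also hold in the shorter ranges covered by (8).

**Longer poses.** Let $a,b$ now be any sites at distance $r\in(r_k,r_{k+1}]$, and let $s\le1$. Put $a_i=a+\rho e_i$ and $b_i=b+\rho e_i$, and define
$$Y=\big[R_{ab}\ \big|\ \mu_{ab}/r\big],\qquad F_b=\rho^{-1}[\mu_{b_ib}]_{i=1}^3,\qquad F_a=\mathrm{diag}\big(\rho^{-1}[\mu_{a_ia}]_{i=1}^3,\,1\big).$$
Under (4), both $F_aF_a^\top$ and $F_bF_b^\top$ equal $I+O(\delta)$. The entries of $G=F_b^\top YF_a$ are the twelve forms of Lemma 3. We take the following independent unbiased estimates.

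- An estimate $\hat G$ with variance $s$ in each entry. Since $\log r\le2\ell$, Lemmas 2 and 3 apply by (9) and (10), with $m^5P$ in place of $P$. The cost is at most $C\sigma^2\ell^2/s+CB_kr$, with $C$ absolute.
- Estimates $F_a',F_a''$ of $F_a$ and $F_b',F_b''$ of $F_b$, with variance $s$ in each column. By (7), they cost $O(\ell/s+\sqrt\ell)$.
- An estimate $X$ of $Y$ with variance $\eta=(1+\delta^2/s)^{-1}$. By (9) and (10), it costs at most $1/s+3B_kr$.

Define
$$\hat Y=X+F_b'\big(\hat G-F_b''^{\top}XF_a''\big)F_a'^{\top}.$$
The bracket has mean zero and is independent of the outer factors, so $\hat Y$ is unbiased at all poses. With $E=X-Y$,
$$\hat Y-Y=\big(E-F_b'F_b''^{\top}EF_a''F_a'^{\top}\big)+F_b'\big(\hat G-F_b''^{\top}YF_a''\big)F_a'^{\top}.$$
By independence, the two terms have second moments at most $C(\delta^2+s)\eta$ and $Cs$, with $C$ absolute. Since $(\delta^2+s)\eta=s$, rescaling $s$ gives
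$$N_{\rm pose}(r,s)\le C_0\sigma^2\ell^2/s+C_1B_kr$$
for large enough absolute constants $C_0,C_1$. For $s>1$, use the design for $s=1$ and absorb its leading cost into the second term.

As $C_0\sigma^2\ell^2\le P$, this closes the induction. Taking $r=L$ gives the third bound of the proposition.

**Extent of the design.** By induction, the sites used in (8) lie within $4r_k$ of the segment being measured. Indeed, the designs in (10) inherit this bound, and the new pose design lies within $2r+4r_k\le4r_{k+1}$ of $a$. For $r=L>r_k$, this distance is at most $6L$. ∎

## C Proofs of Theorem 2 and Corollary 1

**Rotations only.** Fix any $R_v(0)$ and put $R_v(t)=R_v(0)\exp(-t\,x_{v,1}[e_3]/L)$ for $|t|\le1$, keeping the centres fixed. The rotation measurements have Fisher information at most $CN/L^2$. One entry of $R_b(0)^\top R_{ab}(t)R_a(0)$ is $\sin t$, so (2) gives the lower bound.

For the upper bound, spread the measurements evenly over a chain of $\lceil L\rceil$ edges. Lemma 1 gives error at most $CL^2/N$ when $N\ge CL^2$. Otherwise, use a constant estimator.

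**Lower bound in a slab.** Let $\chi(z)=\sin(\pi z/2L)$ and $Q_t(z)=\exp(t\chi(z)[e_2])$. Give the camera with site $x=(x_1,x_2,x_3)$ the rotation $Q_t(x_1)^\top$ and the centre
$$p_t(x)=\int_0^{x_1}Q_t(z)e_1\,dz+x_2e_2+x_3Q_t(x_1)e_3.$$
Then
$$\nabla p_t=Q_t(x_1)\big(I+tx_3\chi'(x_1)e_1e_1^\top\big).$$
On the slab, this is within $3|t|$ of $I$ in operator norm. Thus (4) holds for $|t|\le\delta/3$.

On an edge, $\mu_{ij}$ is the line integral of $Q_t(x_{j,1})^\top\nabla p_t$ from $x_j$ to $x_i$. Since $\chi$ varies by at most $C/L$ along the edge, $|\dot\mu_{ij}|\le Ch/L$ and $\|\dot R_{ij}\|\le C/L$. Hence $\mathcal I\le CNh^2/L^2$. One entry of $R_{ab}$ is $\sin t$, and (2) gives the claim.

**Upper bound in a slab.** For $h$ below a large constant, use the chain above. Otherwise, cut the segment into $n=\lceil6L/h\rceil$ parts of length $r\in[h/7,h/6]$. Apply Proposition 1 to each part, with $r$ in place of $L$ and budget $\lfloor N/n\rfloor$. This is allowed because $\delta\le r^{-\varepsilon}$, and the overhead takes at most half of that budget.

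Each design lies in the slab and has variance at most $\eta=Cn\log^2r/N$. If $(n+1)\eta\le1$, Lemma 1 gives error at most $Cn\eta$. Otherwise a constant estimator satisfies the same bound. ∎

**Proof of Corollary 1.** Given the data, the true poses and a posterior sample are independent with the same law. The expected squared distance is therefore twice the Bayes risk, which is at most the worst-case risk in Theorem 1.

Under the stated prior, the rotations are independent, uniform, and independent of the centres. If the $R_v(0)$ in the rotation-only argument are independent and uniform, so are the $R_v(t)$. Averaging that lower bound over the $R_v(0)$ proves the second claim. ∎

## D Technical Results

**Proof of Lemma 1.** A composition of independent unbiased affine maps is unbiased. If $\hat R$ is an unbiased estimate of a rotation with variance at most $\eta$, and $z$ is an independent vector or matrix, then
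$$\mathbb E\|\hat Rz\|^2\le(1+\eta)\,\mathbb E\|z\|^2.\tag{11}$$
So $\hat R_{vo}$ has variance at most $3((1+\eta)^T-1)\le6T\eta$.

Let $v'$ be the parent of $v$, at nominal distance $r$. Then $\hat\mu_{vo}-\hat\mu_{v'o}=\hat R_{v'o}\hat\mu_{vv'}$ and $|\mu_{vv'}|\le2r$. By (11),
$$\mathbb E|\xi_v-\xi_{v'}|^2\le(1+\eta)^T(|\mu_{vv'}|^2+\eta r^2)-|\mu_{vv'}|^2\le11T\eta r^2.$$
In a minimum spanning tree, each edge on the path joining the ends of $\alpha$ has length at most $|\alpha|$. The triangle inequality in $L^2$ finishes the proof. ∎

**Proof of Lemma 2.** For each bar with $c_\alpha\ne0$, estimate $S_\alpha$ with variance $(1-1/\ell)s/(V|c_\alpha|)$. The sum in (5) then has variance at most $(1-1/\ell)s$, and it costs at most $(1+2/\ell)AV^2/s+BW$.

Apply Lemma 1 twice, with
$$1/\eta=m^{11}\delta^2/s+m^6/\sqrt s+m.$$
This uses pose estimates only on the edges of a minimum spanning tree, so the hypothesis on $N_{\rm pose}$ is needed only for those pairs. It gives independent unbiased estimates $\hat y=y+\xi$ and $\hat y'=y+\xi'$ of $y_v=R_o(p_v-p_o)$. Since $\Omega$ is invariant under rigid motions, $\mathbb E\,\Omega(\hat y,\hat y')=\Omega(p,p)$. Thus (5) is unbiased at all poses.

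Write $y=\bar x+z$, where $\bar x_v=R_o(x_v-x_o)$. By (3) and rigid invariance, $\Omega(\bar x,\cdot)=0$. Hence
$$\Omega(\hat y,\hat y')-\Omega(y,y)=\Omega(z,\xi')+\Omega(\xi,z)+\Omega(\xi,\xi').$$
Under (4), $|\Delta_\alpha z|\le\delta|\alpha|$. The bilinear form $\Omega$ is a combination of terms $\langle\Delta_\alpha\cdot,\Delta_\beta\cdot\rangle/(|\alpha||\beta|)$ whose coefficients have absolute sum at most $1+V$. With $\nu^2=11T^3\eta$, the error therefore has second moment at most
$$(1+V)^2(2\delta\nu+\nu^2)^2\le m^9\eta(\delta^2+\eta)\le s/m^2+s/m^3\le s/\ell.$$

The tree has total length at most $W$. The two estimates $\hat y,\hat y'$ thus cost at most
$$2mP/\eta+2BW=2m^{12}P\delta^2/s+2m^7P/\sqrt s+2m^2P+2BW.$$
The first term is at most $1/(\ell s)$. The second is at most $1/(\ell s)+m^{15}P^2$, by the inequality of arithmetic and geometric means. Adding the costs proves the lemma. ∎

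The two trusses are assembled from *clusters*, which are sets of joints in which every pair is a bar.

**Lemma 5.** *Let a cluster of diameter $d$ contain a tetrahedron of volume at least $c_0d^3$. If all its strains under $u$ lie in $[-1,1]$, there is a vector $\omega$ such that $|\Delta_\alpha u-\omega\times\Delta_\alpha x|\le Cd$ for all its pairs. Here $C$ depends only on $c_0$.*

*Proof.* Scale so that $d=1$, and interpolate $u$ on the tetrahedron by an affine map. The six edge strains determine the symmetric part of its gradient, which is therefore bounded. Let $[\omega]$ be the skew part. Subtracting a field $\omega\times x+\text{const}$ changes no strain and makes $u$ bounded on the tetrahedron.

For any other joint $v$, the number $\langle u_v,x_v-x_i\rangle$ is then bounded for each corner $i$. Taking differences bounds the product of $u_v$ with each edge of the tetrahedron, and hence bounds $u_v$. ∎

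Suppose $\alpha$ and $\beta$ lie in clusters with vectors $\omega$ and $\omega'$, and have lengths comparable to the diameters of those clusters. If $\nu_\alpha,\nu_\beta$ are their unit directions, Lemma 5 gives
$$d\Gamma_{\alpha\beta}(u)=\langle\omega-\omega',\nu_\alpha\times\nu_\beta\rangle+O(1).\tag{12}$$

**Proof of Lemma 3.** Choose $J\ge1$ with $r/8<2^J\rho\le r/4$. Let $\mathcal A_j=\{a\}\cup\{a+2^j\rho e_i:i=1,2,3\}$, and define $\mathcal B_j$ in the same way around $b$. The clusters are $\mathcal A_j\cup\mathcal A_{j+1}$ and $\mathcal B_j\cup\mathcal B_{j+1}$ for $0\le j<J$, together with $\mathcal A_J\cup\mathcal B_J$. The bounds on $T$, $W$ and the distances follow directly.

Suppose all bar strains lie in $[-1,1]$. Consecutive clusters share a tetrahedron with three orthogonal edges whose length is comparable to both diameters. Their vectors $\omega$ thus differ by $O(1)$, and any two of these vectors differ by $O(J)$. By (12), $|d\Gamma_{\beta_j\alpha_i}(u)|\le C\log r$. ∎

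**Proof of Lemma 4.** Let $K$ be a fixed large multiple of $4$, and put $\varphi=2\pi/K$ and $w=n_a\times n_b$. Identify the plane spanned by $n_a,n_b$ with $\mathbb C$, so that $n_a=1$ and $n_b=\mathrm i$. Let $J$ be the largest integer with $\rho e^{J\varphi}\le L/4$.

Around each of $a$ and $b$, place rings of joints with offsets
$$z_{j,k}=\rho e^{j\varphi+\mathrm ik\varphi},\qquad0\le j\le J,\quad k\in\mathbb Z/K\mathbb Z.$$
Join $z_{j,k}$ to $z_{j+1,k\pm1}$ by bars. Add three clusters:

- the innermost ring around $a$, together with $a$ and $a+\rho w$;
- the corresponding set around $b$;
- the two outermost rings, together with $a+Lw/4$.

The points $a'$ and $b'$ are joints of the first two clusters. We have $T\le C_K\ell$ and $W\le C_KL$, and all distances lie in $[c_K\rho,2L]$.

Suppose all bar strains lie in $[-1,1]$, and consider the rings around one camera. Regard the planar component of $u$ as a complex number, and put
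$$\tau_j=\frac1K\sum_k\frac{u(z_{j,k})}{z_{j,k}}.$$
For $\zeta=e^{\varphi\pm\mathrm i\varphi}$, the bar from $z$ to $\zeta z$ has strain $\operatorname{Re}\frac{u(\zeta z)-u(z)}{(\zeta-1)z}$. Averaging over ring $j$ gives
$$\Big|\operatorname{Re}\tau_{j+1}+\operatorname{Re}\frac{\tau_{j+1}-\tau_j}{\zeta-1}\Big|\le1.$$
Subtracting the expressions for the two conjugate values of $\zeta$ yields
$$|\operatorname{Im}(\tau_{j+1}-\tau_j)|\le\Big|\operatorname{Im}\frac1{\zeta-1}\Big|^{-1}=\frac{2(\cosh\varphi-\cos\varphi)}{\sin\varphi}=2\varphi\,(1+O(\varphi^2)).$$

If ring $j$ belongs to a cluster with vector $\omega$, then $\operatorname{Im}\tau_j=\langle\omega,w\rangle+O_K(1)$. This follows from Lemma 5, because translations contribute nothing to $\tau_j$. Let $\omega_a,\omega_b$ be the vectors of the two inner clusters. Summing over both families of rings, which share the outer cluster, and using $J\le\ell/\varphi$, we find
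$$|\langle\omega_a-\omega_b,w\rangle|\le4\ell\,(1+O(\varphi^2))+O_K(1).$$
By (12), the same bound holds for $|d\Gamma(u)|$. Choosing $K$ large in terms of $\gamma$ gives $V^2\le(16+\gamma)\ell^2$ for large $L$. ∎
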